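# Limits of Guaranteed Collision Avoidance in Circular Formations using Bearing-only Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-integrator vehicles in a planar ring measure the bearings of their two neighbors and must reach prescribed angles, none equal to $0$ or $\pi$. We ask for a controller that leaves target formations at rest and converges without collision from every formation with distinct positions and small angle errors. The tolerated error must not depend on the unmeasured distances, and the initial edges may cross. The controllers considered have bounded speeds and are either static and continuous almost everywhere, or dynamic and continuous in the measurement history. The answer is governed by a number $\mu$, the loop density of the target. A decentralized controller exists if and only if $\mu<2$, and we construct one that converges in finite time. If $\mu>2$, no controller in these classes exists, even with memory, a compass and all-to-all communication. At $\mu=2$, communication solves the problem for some targets and not for others. Every convex target has $\mu<2$, whereas the outline of the five-pointed star has $\mu>2$.

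**Index Terms.** Bearing-only measurement; collision avoidance; finite-time stability; impossibility result; rotation number

## I. Introduction

A camera tells a vehicle in which direction another vehicle lies, but not how far away it is. A team equipped only with such sensors can regulate the angles of its formation. When the sensing graph is a ring of more than three vehicles, the angles leave the shape undetermined as well as the scale. Two vehicles may then be very close although every measured angle is almost correct.

Collision avoidance is therefore a delicate part of the problem. Basiri, Bishop and Jensfelt [3] obtained it for triangles. For rings of any size, Zhao, Lin, Peng, Chen and Lee proved local convergence of a continuous law [2] and of a sign-based law [1]. The argument in [1] shows that convergence is complete before any two vehicles have had time to meet. The error it tolerates is proportional to the smallest initial distance divided by the perimeter, a ratio that the vehicles cannot read from their bearings. Later work has concentrated on rigid formations [4], [5], and has treated collisions with the help of distance measurements [6], [7] or the apparent size of a neighbor [8]. Their absence is still a common standing assumption [9].

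This paper determines when a decentralized guarantee can be made independent of the distances. We keep the setting of [1], in which no three consecutive target vehicles are collinear and a crossing of edges is not a collision. We also require that target formations stay at rest. The relevant quantity is the *loop density* $\mu$. Roughly, it is the number of pieces per lap into which the ring can be cut so that each piece can close up without changing its bearings.

For $\mu<2$ we give a decentralized finite-time law that avoids all collisions whenever the initial angle errors are small. The law of [1] fails to do so even for an equiangular hexagon. Our main results are two lower bounds. They apply to bounded static laws that are continuous almost everywhere, and to bounded dynamic controllers that depend continuously on the measurement history. For $\mu\ge2$, no decentralized controller of these kinds gives the guarantee. For $\mu>2$, no centralized one gives it either. Thus communication can help only at $\mu=2$. To our knowledge, no such lower bounds were known.

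Several ingredients are borrowed. The criterion for closing a polygon with given directions is due to Garg [10]; see also [11]. The loop density is the reciprocal of a Poincaré rotation number. The lower bounds start from the classical fact, recalled in [1], that range cannot be inferred from bearings without relative motion [12]. Lyapunov functions of maximum type are familiar from consensus [13], and fractional powers for finite-time convergence from [14] and [2].

Section II collects the geometric and analytic tools. Section III states the problem and the control law. Section IV proves convergence, and Section V proves the lower bounds. Examples and conclusions follow in Sections VI and VII.

## II. Notations and Preliminaries

### A. Notations

We identify the plane with $\mathbb C$, and write $\mathbb T$ for the unit circle and $\|\cdot\|$ for the maximum norm. There are $n\ge3$ vehicles, indexed modulo $n$. A *formation* is a point $z\in\mathbb C^n$ with $z_{k+1}\ne z_k$ for all $k$. It is *collision-free* if all $z_k$ are distinct. Its lengths $\ell_k>0$, bearings $g_k\in\mathbb T$ and angles $\theta_k\in[0,2\pi)$ are defined by
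$$z_{k+1}-z_k=\ell_kg_k,\qquad g_k=-e^{\mathrm i\theta_k}g_{k-1}.$$
Its perimeter is $L=\sum_k\ell_k$.

A vector $g\in\mathbb T^n$ is *nondegenerate* if none of its angles is $0$ or $\pi$. It then has real *headings* $\phi_k$, $k\in\mathbb Z$, with
$$g_k=e^{\mathrm i\phi_k},\qquad \phi_k-\phi_{k-1}=\theta_k-\pi\in(-\pi,\pi).$$
The headings need not be periodic in $k$.

### B. Closable Arcs

For integers $p<q$, the *arc* $[p,q]$ consists of the edges $p,\dots,q-1$, which join vehicle $p$ to vehicle $q$. Its *sweep* is $\max_{p\le k<q}\phi_k-\min_{p\le k<q}\phi_k$. The arc is *closable* if $\sum_{k=p}^{q-1}\ell_kg_k=0$ for some positive numbers $\ell_k$.

**Lemma 1.** Let $g$ be nondegenerate.

(i) An arc is closable if and only if its sweep exceeds $\pi$.

(ii) If $[p,q]$ has sweep at most $s<\pi$, every formation with bearings $g$ satisfies $|z_q-z_p|\ge\cos(s/2)\sum_{k=p}^{q-1}\ell_k$.

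(iii) If $[0,n]$ is closable, some collision-free formation has bearings $g$.

*Proof.* (i) If the sweep is at most $\pi$, the bearings of the arc lie in a closed half-plane. A vanishing positive combination would need at least two of them, all on the boundary line. This contradicts nondegeneracy.

Conversely, suppose the bearings lie in a closed half-plane. Then the headings lie in $[\alpha,\alpha+\pi]+2\pi\mathbb Z$ for some $\alpha$. Steps shorter than $\pi$ cannot cross the gaps of this set, so the sweep is at most $\pi$. A larger sweep therefore puts $0$ in the interior of the convex hull of the bearings, and the arc is closable.

(ii) Project the edges onto the direction midway between the extreme headings.

(iii) The positive solutions of $\sum_{k=0}^{n-1}\ell_kg_k=0$ form a nonempty open subset of a space of dimension $n-2$. If one of them gives $z_p=z_q$, both arcs between $p$ and $q$ are closable, so the bearings of each have rank two. The solutions with $z_p=z_q$ thus lie in a subspace of dimension $n-4$. Finitely many such subspaces cannot cover the open set. ∎

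We call $g$ *feasible* if it is nondegenerate and $[0,n]$ is closable. Two vehicles $p<q<p+n$ form a *contact pair* if both $[p,q]$ and $[q,p+n]$ are closable. Equivalently, $z_p=z_q$ in some formation with bearings $g$. The contact pairs are the edges of the *contact graph* on the $n$ vehicles. By Lemma 1, feasibility and contact pairs persist under small changes of $g$.

### C. Loop Density

For feasible $g$, let $f(p)$ be the least $q>p$ such that $[p,q]$ is closable. The map $f$ is nondecreasing, and
$$f(p+n)=f(p)+n,\qquad p+3\le f(p)\le p+n.$$
Define
$$\lambda(g)=\lim_{j\to\infty}\frac{jn}{f^j(p)-p}\in[1,n/3].$$
The limit exists because the orbit of $p$ is eventually periodic modulo $n$. By monotonicity it does not depend on $p$. For fixed $n$ it takes finitely many values.

**Lemma 2.** A contact pair exists if and only if $\lambda(g)\ge2$. If $\lambda(g)>2$, the contact graph is connected.

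*Proof.* The vehicles $p,q$ form a contact pair exactly when $f(p)\le q$ and $f(q)\le p+n$. Hence a contact pair exists exactly when $f^2(p)\le p+n$ for some $p$. In that case iteration gives $\lambda\ge2$. Otherwise $f^2(p)\ge p+n+1$ for all $p$, and $\lambda\le2n/(n+1)$.

If $f^2(p)\ge p+n$ for some $p$, iteration gives $\lambda\le2$. So $\lambda>2$ implies $f^2(p)\le p-1+n$ for every $p$. Then both $p$ and $p-1$ form a contact pair with $f(p)$. Any two consecutive vehicles therefore lie in the same component. ∎

### D. Nonsmooth Analysis

Let $F$ be bounded and measurable. Its Filippov set $\mathcal F[F](x)$ is the intersection, over all neighborhoods of $x$, of the closed convex hull of the essential range of $F$ on that neighborhood. Solutions of $\dot x\in\mathcal F[F](x)$ exist in both time directions and can be continued while they remain in a compact subset of the domain [15]. We use three further facts.

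- (F1) If $F$ is continuous at $x$, then $\mathcal F[F](x)=\{F(x)\}$.
- (F2) If $h$ is a $C^1$ submersion, then $\mathcal F[F\circ h](x)=\mathcal F[F](h(x))$ [16, Theorem 1].
- (F3) If $F(x,x')=(F_1(x),F_2(x'))$, then $\mathcal F[F](x,x')=\mathcal F[F_1](x)\times\mathcal F[F_2](x')$.

The last holds because the essential range on a product neighborhood is the product of the essential ranges. We also use Schauder's theorem: a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point.

## III. Problem Statement

### A. Target Formation

**Assumption 1.** The target angles $\theta^*$ are those of a collision-free formation, and $\theta_k^*\notin\{0,\pi\}$ for all $k$.

This is the assumption of [1], and it is in force throughout. Let $\delta=\theta-\theta^*$ and $G_r=\{g\in\mathbb T^n:\|\delta\|<r\}$. Fix $r_0<2\pi/n$ so small that every $g\in G_{r_0}$ is feasible. All radii below are at most $r_0$.

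On $G_{r_0}$ we have $\sum_k\delta_k=0$, since the sum is a multiple of $2\pi$. The map $z\mapsto g$ is a submersion there, because moving $z_k$ along $g_{k-1}$ turns $g_k$ and no other bearing.

The *loop density* of the target is
$$\mu=\lim_{r\to0}\ \max_{g\in G_r}\lambda(g).$$
It is at least the value of $\lambda$ at the target. The two are equal if no target arc has sweep exactly $\pi$.

**Lemma 3.** We have $\mu<2$ if and only if, for all $p<q<p+n$, one of the arcs $[p,q]$ and $[q,p+n]$ has sweep less than $\pi$ in the target.

*Proof.* If the condition holds, it holds on some $G_r$, where it excludes contact pairs. If both sweeps are at least $\pi$, slightly increase a largest heading in each arc. This produces a contact pair arbitrarily near the target. Now apply Lemma 2. ∎

### B. Safe Stabilization

A controller is *admissible* if it is of one of the following two kinds.

- *Static:* $\dot z=F(g)$, where $F:\mathbb T^n\to\mathbb C^n$ is bounded and continuous at almost every point. Solutions are taken in the Filippov sense.
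- *Dynamic:* $\dot z(t)=\mathcal K[g](t)$, where $\mathcal K$ is causal. For each $T$, it maps $C([0,T],\mathbb T^n)$ continuously into $L^1([0,T],\mathbb C^n)$, with speeds bounded by a constant depending only on $T$.

The laws of [1] and [2] are static. The dynamic kind includes $\dot\xi=P(t,\xi,g)$, $\dot z=Q(t,\xi,g)$ with $P$ globally Lipschitz, $Q$ continuous and $\xi(0)$ fixed. It thus allows observers and probing motions.

A controller is *decentralized* if its $k$th component depends on the measurements only through $g_{k-1}$ and $g_k$. A common compass is allowed in all cases.

**Definition 1.** A controller is *safe with radius $r$* if no solution starting at a collision-free formation with $\|\delta\|<r$ brings two vehicles to the same point in finite time. It *safely stabilizes* the target if, for some $r>0$,

1. it is safe with radius $r$;
2. $\delta(t)\to0$ along all those solutions;
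3. at every collision-free formation with $\delta=0$, the constant trajectory is a solution.

**Example 1.** The law of [1] is $\dot z_k=\operatorname{sgn}(\cos\theta_k-\cos\theta_k^*)(g_k-g_{k-1})$. Take $n=6$ and $\theta_k^*=2\pi/3$. Consider a convex hexagon symmetric about both coordinate axes, with two vertical edges of length $d$ and four other edges of length $\ell$. Let $\alpha$ be the angle at each end of the vertical edges. The other two angles equal $\beta=2\pi-2\alpha$.

While $\pi/2<\alpha<2\pi/3$, the closed loop is smooth, the symmetry persists, and
$$\dot d=-2(1+\cos\alpha)<-1,\qquad \dot\ell=\cos\beta-\cos\alpha\ge-1,\qquad 0<\dot\alpha=\frac{\sin\alpha+\sin\beta}{\ell}\le\frac2\ell .$$
Start from $\ell=1$, $d=d_0\le0.1$ and $\alpha=2\pi/3-3d_0$. For $t\le d_0$ we have $\ell\ge0.9$ and $\dot\alpha<3$, so $\alpha$ stays in the stated range. A collision therefore occurs before time $d_0$, although $\|\delta(0)\|=6d_0$. The law is not safe with any radius, and the distance-dependent tolerance in [1] has the correct order for this target.

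### C. Proposed Control Law

The whole target ring has sweep greater than $\pi$. Choose two edges, as close in index as possible, whose target headings differ by more than $\pi$. After renumbering, and reflecting the plane if necessary, they are edges $0$ and $m$, with $2\le m\le n-1$ and $\phi_0^*>\phi_m^*$. Put $\sigma_k=\phi_0^*-\phi_k^*$. By minimality,
$$0<\sigma_k\le\pi\quad(1\le k<m),\qquad \sigma_1<\pi<\sigma_m .$$
Choose $\eta\in(0,r_0)$ with
$$2n\eta<\min\Big\{\sigma_1,\dots,\sigma_{m-1},\ \pi-\sigma_1,\ \sigma_m-\pi,\ \theta_m^*,\ \min_k|\pi-\theta_k^*|\Big\},\tag{1}$$
and let $c=\sin(\eta/2)/\sqrt{48n}$. For $k=1,\dots,n$, the control law is
$$\dot z_k=v_ke^{\mathrm ib_k}g_{k-1},\tag{2}$$
where
$$v_k=\begin{cases}c^k|\delta_k|^{1/2}&\text{if }\delta_k>0\text{ or }m\le k<n,\\0&\text{otherwise,}\end{cases}\qquad b_k=\begin{cases}\sigma_{k-1}-(k-1)\eta&\text{if }k<m,\\ \theta_k-\eta\operatorname{sgn}\delta_k&\text{if }k\ge m.\end{cases}$$

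**Remark 1.** The law is static, decentralized and continuous on $G_{r_0}$. It needs a common sense of rotation but no compass. Each vehicle $k\ge m$ backs away from its successor while steering slightly to one side. The vehicles $k<m$ absorb this motion by moving along diverging rays. Vehicle $1$ moves along edge $n$ and so does not turn it.

### D. Edge Dynamics

We can also write $\dot z_k=v_ke^{\mathrm ia_k}g_k$, where $a_k=b_k+\pi-\theta_k$. Explicitly,
$$a_k=\sigma_k-(k-1)\eta-\delta_k\quad(k<m),\qquad a_k=\pi-\eta\operatorname{sgn}\delta_k\quad(k\ge m).$$
Resolving $\dot z_{k+1}-\dot z_k$ along and across $g_k$ gives
$$\dot\ell_k=v_{k+1}\cos b_{k+1}-v_k\cos a_k,\qquad \ell_k\dot\phi_k=v_{k+1}\sin b_{k+1}-v_k\sin a_k.\tag{3}$$

**Lemma 4.** Let $D=\|\delta\|\le\eta/4$. There are constants $h_k$, independent of the formation, such that for $1\le k\le n$:

(a) if $\delta_k\ge D/(12n)$, then $\dot\phi_k\le-c^{n+1}\sqrt D/L$;

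(b) if $\delta_k\le-D/(12n)$, then $\dot\phi_k\ge0$;

(c) $\dot\phi_n\le0$;

(d) $\dot\ell_k/\ell_k\ge h_k\dot\phi_k$.

*Proof.* All velocities vanish when $D=0$, so let $D>0$. For $1\le k<m$, put $\gamma_k=\sigma_k-(k-\tfrac12)\eta$. We claim that
$$0<b_{k+1}<\gamma_k<a_k,\qquad \eta/2\le a_k\le\pi-\eta/2.\tag{4}$$
The statements about $a_k=\gamma_k+\eta/2-\delta_k$ follow from (1) and $\sigma_k\le\pi$. If $k+1<m$, then $b_{k+1}=\gamma_k-\eta/2>0$. If $k+1=m$, then $b_m$ is within $5\eta/4$ of
$$\theta_m^*=\sigma_{m-1}-(\sigma_m-\pi)\in(2n\eta,\ \sigma_{m-1}-2n\eta).$$
This proves (4).

Consequently, for every $k$ with $v_k>0$, the number $\sin a_k$ has the sign of $\delta_k$ and modulus at least $\sin(\eta/2)$. If also $|\delta_k|\ge D/(12n)$, then
$$|v_k\sin a_k|\ge2c^{k+1}\sqrt D .$$
The other term $v_{k+1}\sin b_{k+1}$ in (3) has modulus at most $c^{k+1}\sqrt D$ for $k<n$. It vanishes for $k=n$, because $b_1=0$. This proves (a), and it proves (b) for $m\le k<n$. In the remaining cases of (b), $v_k=0$ and $\sin b_{k+1}\ge0$. Part (c) holds because $\ell_n\dot\phi_n=-v_n\sin\eta$.

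By (3), part (d) follows once
$$\cos b_{k+1}-h_k\sin b_{k+1}\ge0\ge\cos a_k-h_k\sin a_k.\tag{5}$$
For $k<m$, take $h_k=\cot\gamma_k$ and use (4). For $k=n$, take $h_n=0$. For $m\le k<n$, take $h_k=-\tan(\theta_{k+1}^*/2)$. The left side of (5) is then
$$\frac{\cos(b_{k+1}-\theta_{k+1}^*/2)}{\cos(\theta_{k+1}^*/2)},$$
which is positive because $|b_{k+1}-\theta_{k+1}^*|\le5\eta/4<|\pi-\theta_{k+1}^*|/2$. The right side is at most $-\cos\eta+|h_k|\sin\eta$, which is negative by (1). ∎

## IV. Analysis of Formation Stability

### A. Nonsmooth Lyapunov Function

By (3), a short edge can turn arbitrarily fast. We therefore need a function that decreases whatever the relative turning rates are.

Put $\psi_k=\delta_1+\dots+\delta_k$ for $0\le k\le n$. Then $\psi_0=\psi_n=0$ and $\dot\psi_k=\dot\phi_k-\dot\phi_n$. Define
$$A_{pq}=\psi_p-\psi_q,\qquad B_{pq}=\frac{\psi_q-3\psi_p}{2},\qquad V=\max_{1\le p<q\le n}\frac{\max\{A_{pq},B_{pq}\}}{2n+p+q}.$$
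Below, $\dot V$ denotes the right derivative along a solution.

**Lemma 5.** If $D=\|\delta\|\le\eta/4$, then $2V\le D\le8nV$, and under (2),
$$\dot V\le-\frac{\sqrt D}{CL},\qquad C=\frac{8n}{c^{n+1}}.\tag{6}$$

*Proof.* Since $|A_{pq}|,|B_{pq}|\le nD$, we have $2V\le D$. Since $A_{pn}=\psi_p$ and $B_{pn}=-\tfrac32\psi_p$, we have $V\ge0$ and
$$-(2n+p)V\le\psi_p\le(3n+p)V\qquad(0\le p\le n).\tag{7}$$
This gives $D\le8nV$. Moreover $A_{0q}=-\psi_q$, $B_{0q}=\psi_q/2$, $A_{pp}=0$ and $B_{pp}=-\psi_p$. So (7) extends the defining inequalities of $V$ to a larger range of indices:
$$A_{pq},\ B_{pq}\le(2n+p+q)V\qquad(0\le p\le q\le n).\tag{8}$$

The derivative $\dot V$ is the largest derivative among the terms attaining the maximum. Suppose first that $A_{pq}=(2n+p+q)V$. By (8),
$$\delta_p=A_{pq}-A_{p-1,q}\ge V,\qquad -\delta_q=A_{pq}-A_{p,q-1}\ge V.$$
Parts (a) and (b) of Lemma 4 give $\dot A_{pq}=\dot\phi_p-\dot\phi_q\le-c^{n+1}\sqrt D/L$.

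Suppose next that $B_{pq}=(2n+p+q)V$. By (8),
$$-\tfrac32\delta_p=B_{pq}-B_{p-1,q}\ge V,\qquad \tfrac12\delta_q=B_{pq}-B_{p,q-1}\ge V.$$
Since $\tfrac23V\ge D/(12n)$, parts (a)–(c) give
$$\dot B_{pq}=\dot\phi_n+\tfrac12\dot\phi_q-\tfrac32\dot\phi_p\le-c^{n+1}\sqrt D/(2L).$$
Dividing by $2n+p+q\le4n$ proves (6). ∎

### B. Convergence Result

**Theorem 1.** Under Assumption 1 there is $r>0$, depending only on the target and $\eta$, with the following property. Every solution of (2) starting at a formation with $D_0=\|\delta(0)\|<r$ exists for all $t\ge0$ and satisfies
$$\|\delta(t)\|\le4nD_0,\qquad \ell_k(t)\ge\tfrac12\ell_k(0).$$
It is at rest with $\delta=0$ for $t\ge2CL(0)\sqrt{D_0}$. If $\mu<2$, there is also $\kappa>0$, independent of the initial formation, such that
$$|z_p(t)-z_q(t)|\ge\kappa\,|z_p(0)-z_q(0)|\qquad\text{for all }p,q,t.$$

*Proof.* Take $r<\eta/(16n)$. Consider the maximal interval on which the solution exists and $D<\eta/4$. Lemma 5 gives $D\le8nV(0)\le4nD_0$ on this interval.

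Since $c\le1/2$, inequality (6) yields
$$\sum_kv_k\le\sqrt D\le-CL\dot V.$$
Hence $\dot L\le-2CL\dot V$. For small $r$ this gives $L\le L(0)e^{CD_0}\le2L(0)$. Integrating the same inequality shows that the vehicles together travel a distance of at most $CL(0)D_0$.

An initially longest edge has length at least $L(0)/n$. If $nCr\le1/2$, its heading therefore changes by at most $2nCD_0$. Each angle changes by at most $5nD_0$, so every heading changes by at most $(2nC+5n^2)D_0$. Integrating Lemma 4(d) gives
$$\ell_k(t)\ge\ell_k(0)\exp\big(-|h_k|(2nC+5n^2)D_0\big)\ge\tfrac12\ell_k(0)$$
for small $r$. The solution thus stays in a compact set of formations with $D<\eta/4$, and the maximal interval is $[0,\infty)$.

While $V>0$, inequality (6) and $D\ge2V$ give
$$\frac{d}{dt}\sqrt{2V}\le-\frac{1}{2CL(0)}.$$
This proves the time bound. Afterwards $V$ remains zero, and so do the velocities.

Finally let $\mu<2$. By Lemma 3, for small $r$ there is $s<\pi$ such that any two vehicles are joined by an arc whose sweep is at most $s$ throughout $G_{4nr}$. Summing over that arc and using Lemma 1(ii), we obtain
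$$|z_p(t)-z_q(t)|\ge\tfrac12\cos(s/2)\sum\ell_k(0)\ge\tfrac12\cos(s/2)\,|z_p(0)-z_q(0)|.\qquad∎$$

Neighbors can therefore be kept apart for every target. Any obstruction must involve vehicles that do not see each other.

## V. Analysis of Unavoidable Collisions

### A. Motion of a Contact Pair

For a constant bearing vector $\bar g$, let $y(T;\bar g)\in\mathbb C^n$ be the displacement commanded over $[0,T]$ when the measurement stays at $\bar g$:
$$y(T;\bar g)=TF(\bar g)\qquad\text{or}\qquad y(T;\bar g)=\int_0^T\mathcal K[\bar g](t)\,dt.$$
In a very large formation the measurement barely changes, so this is nearly the true displacement. The next lemma uses that fact to place two vehicles on a collision course.

**Lemma 6.** Let an admissible controller be safe with radius $r$, and let $p,q$ be a contact pair of $\bar g\in G_r$. In the static case, assume that $F$ is continuous at $\bar g$. Then $y_p(T;\bar g)=y_q(T;\bar g)$ for all $T>0$.

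*Proof.* Fix $T$, write $y=y(T;\bar g)$, and suppose $y_p\ne y_q$. Choose a formation $w$ with bearings $\bar g$ and $w_p=w_q$. Choose $x\in\mathbb C^n$ with distinct entries and $x_p+y_p=x_q+y_q$.

Let $M$ bound the speeds on $[0,T]$. For $\Lambda>0$, let $X_\Lambda$ be the set of $M$-Lipschitz paths $z:[0,T]\to\mathbb C^n$ with terminal value
$$z(T)=\Lambda w+x+y.$$
These paths stay within a distance of $\Lambda w$ that is independent of $\Lambda$. For large $\Lambda$ they are therefore paths of formations, and their bearings tend to $\bar g$ uniformly as $\Lambda\to\infty$.

The set $X_\Lambda$ contains a closed-loop solution. In the static case, solve the differential inclusion backward from time $T$. In the dynamic case, $X_\Lambda$ is convex, and it is compact by the Arzelà–Ascoli theorem. The map
$$z\mapsto\Big(t\mapsto z(T)-\int_t^T\mathcal K[g(z)](\tau)\,d\tau\Big)$$
sends $X_\Lambda$ continuously into itself, and Schauder's theorem gives a fixed point.

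By continuity of the controller at $\bar g$, these solutions satisfy $z(T)-z(0)\to y$. Hence
$$z(0)=\Lambda w+x+o(1).$$
For $j\ne k$, the difference $z_j(0)-z_k(0)$ either diverges or tends to $x_j-x_k\ne0$. So for large $\Lambda$ the initial formation is collision-free and has $\|\delta(0)\|<r$. But $z_p(T)=z_q(T)$, which contradicts safety. ∎

### B. Centralized Controllers

**Theorem 2.** Let an admissible controller be safe with radius $r$. For almost every $\bar g\in G_r$ with connected contact graph, every formation with bearings $\bar g$ is the initial point of a solution that is a pure translation. Consequently, if connected contact graphs occur in every $G_r$, no admissible controller safely stabilizes the target.

*Proof.* Exclude the discontinuity points of $F$ in the static case. By Lemma 6 and connectedness, all components of $y(t;\bar g)$ are equal. The path $z(0)+y(t;\bar g)$ thus keeps the bearings $\bar g$. It is a solution by definition in the dynamic case, and by (F1) and (F2) in the static case.

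The set of $\bar g\in G_r$ with connected contact graph is open. If it is nonempty, it contains a non-excluded $\bar g$ with $\delta\ne0$. Lemma 1(iii) provides a collision-free formation with these bearings, and its translating solution has constant nonzero error. ∎

This proof does not use condition 3 of Definition 1. Allowing the vehicles to keep probing at the target would not help.

### C. Decentralized Controllers

Without communication, a single contact pair is already an obstruction.

**Theorem 3.** If $\mu\ge2$, no decentralized admissible controller safely stabilizes the target.

*Proof.* Suppose that one does, with radius $r$. By Lemma 2, some $\bar g\in G_{r/4}$ has a contact pair $p,q$. Consider the open set of $g\in G_r$ for which $p,q$ is a contact pair, and let $U$ be its component containing $\bar g$.

*Step 1: Vehicles $p$ and $q$ ignore small constant errors.* Fix $T$. By Lemma 6,
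$$y_p(T;g_{p-1},g_p)=y_q(T;g_{q-1},g_q)\qquad\text{for almost every }g\in U.$$
A closable arc has at least three edges, so the two sides depend on disjoint coordinates. By Fubini's theorem, both equal one constant almost everywhere on each product box in $U$. Since $U$ is connected, this constant $y^\circ$ is the same for all boxes.

Let $g^{\alpha,\beta}$ be obtained from $g$ by rotating the bearings of $[p,q]$ through $\alpha$ and the others through $\beta$. This preserves the sweeps of the two arcs. It adds $\alpha-\beta$ to $\theta_p$, subtracts it from $\theta_q$, and fixes the other angles. Hence $\bar g^{\alpha,\beta}\in U$ whenever $|\alpha-\beta|\le r/2$.

Every measurement $(g_{p-1},g_p)$ with $|\delta_p|<r/4$ occurs in this family. So $y_p=y^\circ$ for almost all such measurements, and the same holds for $q$. In the dynamic case, continuity gives this for all such measurements. Since target formations are equilibria, $y^\circ=0$ in both cases. This holds for every $T$.

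*Step 2: A false equilibrium.* Let $g^*$ be a target bearing vector, and put $g'=(g^*)^{\alpha,0}$ with $0<\alpha<r/4$. Its only errors are $\delta_p=\alpha$ and $\delta_q=-\alpha$. The vehicles strictly inside $[p,q]$ see what they would see at the target bearings $e^{\mathrm i\alpha}g^*$. Those strictly inside $[q,p+n]$ see what they would see at $g^*$.

In the dynamic case, these observations and Step 1 give $\mathcal K[g']=0$.

In the static case, $F_p=F_q=0$ almost everywhere on $G_{r/4}$. The other components form two blocks, each depending only on the bearings of one arc. By (F2) and (F3), the Filippov set is the product of the sets of the two blocks, with zeros in positions $p$ and $q$. At $g'$, the first factor contains $0$ because $e^{\mathrm i\alpha}g^*$ is an equilibrium. The second contains $0$ because $g^*$ is an equilibrium.

In both cases every formation with bearings $g'$ is an equilibrium with $\delta\ne0$. One of them is collision-free by Lemma 1(iii), which contradicts convergence. ∎

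### D. Main Result

**Theorem 4.** Under Assumption 1, the following statements hold.

(i) A decentralized admissible controller that safely stabilizes the target exists if and only if $\mu<2$. In that case the law (2) does so in finite time.

(ii) If $\mu>2$, no admissible controller safely stabilizes the target.

*Proof.* Part (i) combines Theorems 1 and 3. Part (ii) follows from Lemma 2 and Theorem 2. ∎

**Remark 2.** The failure in Lemma 6 is not confined to exact hits. Given $\epsilon>0$ and large $\Lambda$, every solution starting within $\epsilon$ of $\Lambda w+x$ has $|z_p(T)-z_q(T)|\le3\epsilon$. These initial formations may have crossing edges. Their smallest distance is also small compared with their perimeter, which is consistent with the guarantee in [1].

## VI. Examples

### A. Targets below the Threshold

In a convex polygon, the sweeps of two complementary arcs add up to less than $2\pi$. Lemma 3 therefore gives $\mu<2$. Every target with $n\le5$ also qualifies, because $\mu\le n/3$. Thus (2) safely stabilizes all four targets simulated in [1], including the self-crossing pentagram.

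### B. Targets above the Threshold

Let $n\ge10$ with $n\equiv2\pmod4$. Take $z_k=e^{2\pi\mathrm ik/n}$ for even $k$ and $z_k=\rho e^{2\pi\mathrm ik/n}$ for odd $k$, where
$$0<\rho<\frac{\cos(3\pi/n)}{\cos(\pi/n)}.\tag{9}$$
This is a simple polygon. Its headings are
$$\phi_k=\frac\pi2+\frac{(2k+1)\pi}{n}+(-1)^k\chi,\qquad \tan\chi=\frac{1-\rho}{1+\rho}\cot\frac\pi n .$$
Condition (9) says that $2\pi/n<\chi<\pi/2-\pi/n$, so Assumption 1 holds. For odd $p$, the arc $[p,p+n/2-1]$ has sweep at least $\pi-4\pi/n+2\chi>\pi$, and it ends at an odd vehicle. Hence $\mu\ge2n/(n-2)>2$.

For $n=10$, the bound in (9) is about $0.618$. It covers the outline of the usual five-pointed star, for which $\rho\approx0.382$. For large $n$, the bound is $1-4\pi^2/n^2+O(n^{-4})$. So indenting alternate vertices of a regular polygon by $O(n^{-2})$ of its radius takes it from a target that a decentralized law safely stabilizes to one that no admissible controller does.

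Large random targets are also above the threshold. Join $n$ independent uniform points of a disc in order. Each of $\lfloor n/4\rfloor$ disjoint blocks of four consecutive points gives a closable arc, independently and with a fixed positive probability. Three such arcs imply $\mu\ge3$, and they occur with probability tending to one.

### C. Targets at the Threshold

**Proposition 1.** There is a target with $\mu=2$ that a centralized admissible controller safely stabilizes. There is another with $\mu=2$ that no admissible controller safely stabilizes.

*Proof.* Both targets below satisfy Assumption 1 by Lemma 1.

First take the hourglass $\theta^*=(60^\circ,60^\circ,240^\circ,60^\circ,60^\circ,240^\circ)$. The arcs $[0,3]$ and $[3,6]$ have sweep $240^\circ$, so $2\le\mu\le n/3=2$. Every pair of vehicles other than $\{0,3\}$ is joined by an arc of sweep at most $120^\circ$.

With $\psi_k$ as in Section IV, put $\omega_k=-\operatorname{sgn}(\psi_k)|\psi_k|^{1/2}$ and $W=\max_k|\psi_k|$. On each of the two arcs, choose numbers $\nu_k\ge0$ with
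$$\sum_k(\nu_k+\mathrm i\omega_k)g_k=0.$$
To do so, take the least-norm real solution and add a large fixed multiple of $\sqrt W$ times the positive unit solution of the homogeneous equation. Near the target, $\nu$ is then continuous in $g$ and is $O(\sqrt W)$.

Set $\dot z_0=0$ and $\dot z_{k+1}=\dot z_k+(\nu_k+\mathrm i\omega_k)g_k$ on a small $G_r$, and $\dot z=0$ elsewhere. Vehicles $0$ and $3$ never move, no edge shortens, and $\ell_k\dot\psi_k=\omega_k$. Thus $\dot W\le-\sqrt W/L$ and $\dot L=O(\sqrt W)$. As in Theorem 1, $L$ stays bounded and $W$ vanishes in finite time. Lemma 1(ii) keeps all other pairs apart.

Next take the heptagon $\theta^*=(68^\circ,68^\circ,68^\circ,100^\circ,100^\circ,68^\circ,68^\circ)$. No arc has sweep exactly $180^\circ$. For $0\le p\le6$ we have $f(p)=p+3$, except that $f(3)=7$. Since $f^2(0)=7$, we get $\mu=2$. The contact graph contains the path $3,0,4,1,5,2,6$ and is therefore connected. Theorem 2 applies. ∎

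## VII. Conclusions

For nondegenerate targets and admissible controllers, the collision guarantee of [1] can be freed from the unknown distances by decentralized feedback exactly when the loop density is below two. Above two, even a centralized controller with memory must either risk a collision or admit solutions whose angles never change.

Three questions remain open. We have not classified the targets with $\mu=2$ for which communication suffices. The lower bounds do not cover the case in which the initial polygon is promised to be simple. Finally, the gains in (2) decrease geometrically along the ring, so our bounds on the radius and settling time deteriorate quickly with $n$, and their best dependence on $n$ is unknown.
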